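\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Follow the Most-Played Action:\\ A Short Proof of the Regret Cost of Count Fragmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several actions are equivalent, UCB1 pays to explore each of them. \citet{zhang2026mcts} determined the exact leading regret with and without a counter shared by equivalent actions, and found that groups of $m$ copies inflate it by a factor of $m$. We give a shorter proof of their theorem under the same assumptions. The lower bound is read off from \emph{a single round}: the last selection of the most-played action, whether or not that action is optimal. The whole proof consists of a deterministic counting lemma and one application of Hoeffding's inequality. The same lemma gives their theorem for recursive UCT, including its $O(\log\log T)$ remainder. In the bandit case, the argument also yields a rate for the error term and extends to an optimal action that has copies of its own.
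\end{abstract}

\section{Introduction}

Optimistic search rules such as UCB1 \citep{auer2002} and UCT \citep{kocsis2006} give a bonus to actions that have seldom been tried. In language-model reasoning, one strategy can be worded in many ways, and each wording collects a bonus of its own. \citet{zhang2026mcts} call this \emph{count fragmentation}. Their main theorem measures its cost by comparing UCB1 with a rule in which equivalent actions share a counter but keep separate empirical means.

The shared rule is harder to analyze because a large shared count does not make every mean in the group accurate. Some actions may be abandoned after a few samples. The original proof handles this by following the run to infinity, separating the actions sampled finitely often from the others, and deriving an almost-sure limit for each counter. It then converts that limit into a statement about expectations.

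We show that the long-run analysis can be skipped. Among $M$ actions, one is played at least $T/M$ times by round $T$. At its last selection, its index is at most slightly above the best mean, and \emph{so is every other index}. This already forces each counter to be as large as the theorem requires. Our contributions are the following:
\begin{itemize}
\item We prove the bandit theorem of \citet{zhang2026mcts} from one deterministic lemma and one concentration estimate.
\item We deduce their tree theorem, which originally had a separate proof, from the same lemma.
\item As by-products, we sharpen the bandit remainder from $o(\log T)$ to $O((\log T)^{3/4})$ and allow the optimal group to contain several actions.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Bandits with equivalent actions}

There are $M$ actions, partitioned into groups $\mathcal C_1,\dots,\mathcal C_K$ of sizes $m_1,\dots,m_K$, where $K\ge2$. All actions in $\mathcal C_c$ have the same reward distribution on $[0,1]$, with mean $\mu_c$, and different pulls give independent rewards. The first group is a single action $\star$, and $\Delta_c=\mu_1-\mu_c>0$ for $c\ge2$. We write $\mu(a)$ for the mean of action $a$ and $\mu_*=\max_a\mu(a)$. After $t$ rounds, $a$ has been selected $N_a(t)$ times and its rewards have average $\widehat\mu_a(t)$. The expected regret is $R(T)=\sum_a(\mu_*-\mu(a))\,\E N_a(T)$.

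\subsection{The two selection rules}

As in \citet{zhang2026mcts}, we describe both rules by a partition of the actions into \emph{counting units}. The units are the single actions for the independent-count rule (UCB1), and the groups $\mathcal C_c$ for the shared-count rule. Unit $g$ has counter $S_g(t)=\sum_{a\in g}N_a(t)$. The first $M$ rounds try each action once. Every round $t>M$ selects an action that maximizes the index
\begin{equation}
 I(a,t)=\widehat\mu_a(t-1)+\sqrt{\frac{2\log t}{S_g(t-1)}},
 \qquad\text{where $g$ is the unit containing $a$.}
 \label{eq:index}
\end{equation}
Ties may be broken in any way that does not use future rewards.

\section{How a Single Round Reveals the Regret}
\label{sec:main}

Let $R_{\mathrm{ind}}$ and $R_{\mathrm{share}}$ denote the expected regrets of the two rules.

\begin{theorem}[{\citealp[Theorem 1]{zhang2026mcts}}]
\label{thm:bandit}
As $T\to\infty$,
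\[
 R_{\mathrm{ind}}(T)=2\log T\sum_{c=2}^K\frac{m_c}{\Delta_c}+o(\log T),
 \qquad
 R_{\mathrm{share}}(T)=2\log T\sum_{c=2}^K\frac{1}{\Delta_c}+o(\log T).
\]
If $m_2=\dots=m_K=m$, then $R_{\mathrm{ind}}(T)/R_{\mathrm{share}}(T)\to m$.
\end{theorem}

The complete proof is in Appendix~\ref{app:bandit}. Its upper bound is the usual count of optimistic selections. Its lower bound applies the pigeonhole principle twice. Applied to all actions, the principle finds a late round in which no index is much above $\mu_*$. Applied inside a given unit, it finds an action whose mean is accurate in that round. The bonus of this action can then barely exceed its gap, which is the required bound on the counter.

\paragraph{What is no longer needed.}
The original proof begins with a finite-time upper bound in expectation, based on two concentration estimates. Five further steps follow:
(1) every counter diverges;
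(2) the largest empirical mean in each unit converges, by the strong law and an argument about abandoned actions;
(3) a second, almost-sure upper bound shows that $\star$ is played $T-O(\log T)$ times;
(4) indices are compared at the last selection of $\star$; and
(5) Fatou's lemma is applied.
We make the comparison in (4) with the most-played action, whose sample size is large by definition. Steps (1) and (2) shrink to one inequality and one pigeonhole in that round, and steps (3) and (5) disappear. The lower bound no longer depends on the upper bound, and one concentration estimate serves both.

\paragraph{Extension to tree search.}
The counting lemma makes no assumption on how rewards are generated. It therefore applies at each node of a search tree, where the rewards of an action come from the search in its subtree. Appendix~\ref{app:tree} uses this to prove the tree theorem (Theorem~\ref{thm:tree}).

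\section{Related Work}

\paragraph{Exact asymptotics for index policies.}
Both theorems, and the device of counting units, are due to \citet{zhang2026mcts}. Theirs is the only earlier proof we know for the shared-count rule. It follows the strong law for UCB of \citet{fan2022}, which adapts the sample-path analysis of \citet{cowan2015}. For separate counters, \citet{salomon2011} obtain the exact constant with two deterministic arms, while \citet{khamaru2024} and \citet{han2024} characterize the pull counts of UCB with a known horizon. The lower bounds of Cowan and Katehakis and of Khamaru and Zhang, like that of Zhang et al., rely on showing that an optimal arm is played often. Our proof does not need this fact.

\paragraph{Counting arguments for UCB and UCT.}
The individual tools used here are familiar. The upper bound is the argument of \citet{auer2002}, with the $\Delta-\eps$ threshold used by \citet[Chapter 8]{lattimore2020} and by Zhang et al. The last time a sample mean crosses a boundary is a classical object \citep{chow1975}. \citet{sakulkar2016} and \citet{khamaru2024} use the pigeonhole principle to find a heavily played arm, in order to show that the optimal arm is heavily played. We instead use that arm directly as the point of comparison. \citet{traca2015} show that UCB with bounded rewards plays every arm at least logarithmically often, and a bound of this kind is one line of our lemma. For trees, we use the same induction on height and subtree decomposition as Zhang et al., who credit them to \citet{kocsis2006} and \citet{coquelin2007}.

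\section{Conclusion}

The regret cost of count fragmentation can be computed without determining the limiting behavior of the empirical means along a run. One round with a small winning index and one well-sampled action in each unit are enough for the lower bound. Since this argument is deterministic, it covers stochastic bandits and recursive tree search at once.

\appendix

\section{Proof of the bandit theorem}
\label{app:bandit}

The only outside result we use is the inequality of \citet{hoeffding1963}: the average $\overline X_n$ of $n$ independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr(|\overline X_n-\mu|>x)\le2e^{-2nx^2}$ for $x\ge0$.

\subsection{A deterministic finite-time bound}

Consider any run of rule~\eqref{eq:index} with rewards in $[0,1]$. In this subsection the $\mu(a)$ may be arbitrary numbers in $[0,1]$ that are constant on each unit, with maximum $\mu_*$.

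\begin{lemma}[Counter bounds]
\label{lem:count}
Let $g$ be a unit whose actions have gap $\Delta=\mu_*-\mu(a)>0$. Fix $0\le\eps\le\Delta/2$ and integers $L\ge1$ and $T>M$, and put $k=T/M-1$. Call an action \emph{mature} once it has been selected $L$ times.
\begin{enumerate}
\item[(a)] Suppose that mature actions always satisfy $\widehat\mu_a\le\mu(a)+\eps$, and that the largest index is at least $\mu_*$ in every round $t>\max(L,M)$. Then
\[
 S_g(T)\le\frac{2\log T}{(\Delta-\eps)^2}+ML.
\]
\item[(b)] Suppose that mature actions always satisfy $|\widehat\mu_a-\mu(a)|\le\eps$, and that $\eps^2k\ge2\log T$ and $\log k\ge2ML$. Then
\[
 S_g(T)\ge\frac{2\log k}{(\Delta+3\eps)^2}.
\]
\end{enumerate}
Both statements also hold if the index uses $\log(t-1)$ in place of $\log t$.
\end{lemma}

\begin{proof}
Each step below is valid for both versions of the index.

(a) At most $ML$ rounds select an action that is not yet mature. If a round $t\le T$ selects a mature action of $g$, then $t>\max(L,M)$, so $s=S_g(t-1)$ satisfies
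\[
 \mu_*\le\mu_*-\Delta+\eps+\sqrt{2\log T/s}.
\]
Hence $1\le s\le2\log T/(\Delta-\eps)^2$. Different such rounds have different values of $s$, which gives the bound.

(b) Some action is selected at least $T/M=k+1$ times by round $T$. Let $t\le T$ be the last of these selections. The action then has at least $k\ge L$ earlier samples, so its index is at most $\mu_*+\eps+\sqrt{2\log T/k}\le\mu_*+2\eps$. This is the largest index of the round, and $t-1\ge k$. With $s=S_g(t-1)$, we obtain
\begin{equation}
 \widehat\mu_a(t-1)+\sqrt{\frac{2\log k}{s}}\le\mu_*+2\eps
 \qquad\text{for every }a\in g.
 \label{eq:round}
\end{equation}
The first term is nonnegative and the right side is at most $2$, so $s\ge\frac12\log k\ge ML$. Some $a\in g$ is therefore mature. For this action, \eqref{eq:round} gives $\sqrt{2\log k/s}\le\Delta+3\eps$. The bound follows because $S_g(T)\ge s$.
\end{proof}

\subsection{Exact asymptotics}

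\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Draw the i.i.d.\ reward sequence of each action $a$ in advance, and let $\overline X_{a,n}$ be the average of its first $n$ terms. Let $Z$ be the supremum of the integers $t\ge1$ for which the statement
\begin{equation}
 |\overline X_{a,n}-\mu(a)|\le\sqrt{\frac{2\log t}{n}}
 \qquad\text{for all $a$ and all }1\le n\le t
 \label{eq:good}
\end{equation}
fails, with $Z=0$ if it never fails. By Hoeffding's inequality, it fails at $t$ with probability at most $Mt\cdot2t^{-4}$. Thus $\E Z\le\sum_{t\ge1}t\cdot2Mt^{-3}\le4M$.

Fix a unit $g$ with gap $\Delta>0$, and let $0<\eps\le\Delta/2$. Choose an integer $n_\eps\ge1$ such that $2\log n\le\eps^2n$ for all $n\ge n_\eps$, and set $L=Z+n_\eps$. Then \eqref{eq:good} holds for every $t\ge L$. Taking $t=n$ shows that mature actions have error at most $\eps$. Taking $a=\star$ and $n=N_\star(t-1)$ shows that $I(\star,t)\ge\mu_*$ for $t>\max(L,M)$, since $\{\star\}$ is a unit. Lemma~\ref{lem:count} now applies to almost every run. For $T$ large enough that $\eps^2k\ge2\log T$, it gives
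\begin{equation}
 \frac{2\log k}{(\Delta+3\eps)^2}\,\Pr(2ML\le\log k)
 \;\le\;\E S_g(T)\;\le\;
 \frac{2\log T}{(\Delta-\eps)^2}+M\,\E L.
 \label{eq:sandwich}
\end{equation}
Here $\E L<\infty$ and $\log k\sim\log T$, so the probability tends to $1$. Dividing by $\log T$ and letting $T\to\infty$ and then $\eps\to0$, we get $\E S_g(T)/\log T\to2/\Delta^2$.

Each unit inside $\mathcal C_c$, $c\ge2$, thus contributes $2\log T/\Delta_c+o(\log T)$ to the regret. There are $m_c$ such units under independent counts and one under shared counts. This proves both formulas, and their ratio gives the last assertion.
\end{proof}

The next two remarks go beyond Theorem~\ref{thm:bandit} and are not needed for it.

\paragraph{A rate for the remainder.}
By Markov's inequality, the left side of \eqref{eq:sandwich} is at least $(2\log k-4M\,\E L)/(\Delta+3\eps)^2$. For small $\eps$ we may take $n_\eps=\lceil\eps^{-3}\rceil$, so that $\E L=O(\eps^{-3})$. Both sides of \eqref{eq:sandwich} are then within $O(\eps\log T+\eps^{-3})$ of $2\log T/\Delta^2$. The choice $\eps=(\log T)^{-1/4}$ is admissible for large $T$ and shows that both remainders in Theorem~\ref{thm:bandit} are $O((\log T)^{3/4})$.

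\paragraph{Copies of the optimal action.}
The conclusions also hold when $m_1>1$. For independent counts, let $\star$ be any optimal action. For shared counts, only the condition that the largest index is at least $\mu_*$ needs a new justification. The largest empirical mean in $\mathcal C_1$ is at least the average of all rewards received from $\mathcal C_1$. Reading these rewards in order from a single i.i.d.\ sequence does not change the law of the run. Hoeffding's inequality and a union bound over the value of the counter therefore show that the largest index in round $t>M$ is below $\mu_*$ with probability at most $2t^{-3}$. The last such round $Z'$, taken to be $0$ if there is none, has $\E Z'\le4$. The proof goes through with $L=Z+Z'+n_\eps$.

\section{The Same Lemma in Recursive Tree Search}
\label{app:tree}

\paragraph{Tree setting.}
Fix a finite rooted tree with root $v_0$ whose leaves carry deterministic rewards in $[0,1]$. Let $V^*(v)$ be the best leaf reward below $v$, and let $v_a$ be the child of $v$ reached by action $a$. The actions at an internal node $v$ are partitioned into groups $\mathcal C_{v,c}$ of sizes $m_{v,c}$. Actions in one group lead to identical copies of a subtree, so they have a common gap $\Delta_{v,c}=V^*(v)-V^*(v_a)$. Each internal node has exactly one action of gap zero, which forms the group $c^*(v)$. Following these actions from the root gives a path whose internal nodes form the set $P^*$.

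\paragraph{Selection and backup.}
A simulation descends from the root to a leaf and records the leaf reward on every edge it used. Each internal node runs the independent-count or shared-count rule of Section~\ref{sec:prelim}, with its own visits as rounds. The logarithm is taken of the number of completed visits, so $\log(t-1)$ replaces $\log t$ in \eqref{eq:index}. Let $\mathcal R_v(n)$ be $nV^*(v)$ minus the total reward of the first $n$ visits to $v$, and let $\mathcal R(T)=\mathcal R_{v_0}(T)$.

\begin{theorem}[{\citealp[Theorem 2]{zhang2026mcts}}]
\label{thm:tree}
Put $\rho_{v,c}=m_{v,c}$ for independent counts and $\rho_{v,c}=1$ for shared counts. As $T\to\infty$,
\[
 \mathcal R(T)=2\log T\sum_{v\in P^*}\sum_{c\ne c^*(v)}\frac{\rho_{v,c}}{\Delta_{v,c}}+O(\log\log T),
\]
with constants depending only on the tree. In particular, if $P^*$ has at least one suboptimal group and all such groups have size $m$, then $\mathcal R_{\mathrm{ind}}(T)/\mathcal R_{\mathrm{share}}(T)\to m$.
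\end{theorem}

\begin{proof}
We prove the formula by induction on height, uniformly over tie-breaking. A single leaf has zero regret. Otherwise, let $v$ be the root, let $M$ be its number of actions, and set $\mu(a)=V^*(v_a)$. The visits to a child form a run of the same algorithm on its subtree. By induction, and since $0\le\mathcal R_{v_a}(n)\le n$, there is $C\ge1$ such that every action with $n\ge1$ samples satisfies
\begin{equation}
 0\le\mu(a)-\widehat\mu_a=\frac{\mathcal R_{v_a}(n)}{n}\le\frac{C\log(en)}{n}\le\frac{2C}{\sqrt n}.
 \label{eq:bias}
\end{equation}

\medskip\noindent\textbf{Counters at the root.}
Let $g$ be a unit with gap $\Delta_g>0$. By \eqref{eq:bias}, no action is overestimated, and the optimal action has index at least $\mu_*$ once $\log(t-1)\ge2C^2$. So Lemma~\ref{lem:count}(a) applies with $\eps=0$ and $L=\lceil e^{2C^2}\rceil$. Since $\log(en)/n$ is decreasing for $n\ge1$, Lemma~\ref{lem:count}(b) applies for large $T$ with
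\[
 L=\Big\lfloor\frac{\log k}{2M}\Big\rfloor,
 \qquad
 \eps=\frac{C\log(eL)}{L}=\Theta\Big(\frac{\log\log T}{\log T}\Big).
\]
Together, the two bounds give $S_g(T)=2\log T/\Delta_g^2+O(\log\log T)$.

\medskip\noindent\textbf{Adding the subtrees.}
Splitting the loss of each simulation at its first edge gives
\[
 \mathcal R_v(T)=\sum_{g:\,\Delta_g>0}\Delta_gS_g(T)+\sum_a\mathcal R_{v_a}(N_a(T)).
\]
Up to $O(\log\log T)$, the first sum is the root's term in the claimed formula. A suboptimal child has $O(\log T)$ visits, so by \eqref{eq:bias} it adds $O(\log\log T)$ to the second sum. The optimal child has $T-O(\log T)$ visits, so by induction it supplies the terms for the rest of $P^*$, again up to $O(\log\log T)$. This completes the induction. The ratio follows by comparing leading coefficients.
\end{proof}

\end{document}
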